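# Particle Budgets for Exact Multiuser Counting with Annihilating Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the exact sum of $K$ independent equiprobable bits by a fixed deadline requires order $K^2$ noninteracting diffusing particles. In this paper, we determine how this budget changes when particles can annihilate in pairs. Consider a receiver that forms a fixed number $M$ of counts and misses each absorbed particle with a fixed positive probability. We show that every annihilation chemistry, with any number of species, geometry, and deadline, requires order $K^{g_M}$ particles, where $g_M=1+1/(2^{M+1}-2)$. Any slower growth drives the error probability to one. Three species attain this order at every fixed deadline when the transmitters share a reaction zone, so the optimal exponents are $3/2,\ 7/6,\ 15/14,\ldots$. For transmitters sharing a stirred chamber and a receiver observing all arrival times without species labels, the minimum budget is $\Theta(K^2)$ with one species, $\Theta(K^{3/2})$ with two, and $K^{1+o(1)}$ with three, under a delay condition that diffusion satisfies. For free diffusion from transmitters within one reaction radius of each other, six species achieve $O(K\ln\ln K)$, less than noninteracting particles need at any deadline. Finally, the exponent $3/2$ remains optimal for one signed count when the transmitters fill a block of a three-dimensional lattice and particles react only on the same site.

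## I. Introduction

A receiver serving many molecular sensors may need to know only how many of them have detected an event. If each sensor reports by releasing particles, the medium adds the reports, but random particle loss blurs the sum. Zhang and Akan [1] determined the cost of recovering it exactly. For $K$ transmitters and independent delays satisfying a comparison condition, they showed that a fixed deadline requires $\Theta(K^2)$ particles, even when all arrival times are observed. They also showed that no deadline brings the budget below order $K\ln K$.

Independent propagation is a property of the chosen molecules. Acids and bases, or complementary DNA strands, remove one another in pairs. We ask whether such annihilation can break the quadratic law, and what budget the best annihilation chemistry can reach.

Reacting species have been used to represent negative signals and suppress interference [2]–[4], and their nonlinear propagation has been studied analytically [5]. Closest to this work, Farahnak-Ghazani et al. [6] proposed reacting away a predictable offset to reduce signal-dependent noise, and computing an XOR in the medium. Long et al. [7] used reactions for multiuser subtraction. Our two-species schemes build on these ideas. To our knowledge, this literature gives neither the growth of the optimal counting budget with network size nor a counting converse for interacting particles.

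Well-mixed reaction networks can compute piecewise linear functions [8]. Tent-map codes [9] and robust Gray codes [10] protect a number against noise when a single encoder knows it. Here no transmitter knows the sum, every reagent is charged to the budget, and the result must cross a lossy channel.

We retain the inputs, costs, and error criterion of [1], with no feedback. The main results are as follows.

1. **The optimal exponent for each number of counts.** With $M$ counts and imperfect registration, every annihilating medium requires $\Omega(K^{g_M})$ particles, where
$$g_M=1+\frac1{2^{M+1}-2}.\tag{1}$$
A strong converse holds. In two models with a shared reaction zone, three species and $M$ ordinary interval counts attain this order. Without reactions, the exponent is $2$ for every fixed $M$ [1].

2. **One, two, and three species with all arrival times.** In the stirred-chamber model with a fixed deadline and no species labels, the optimal exponents are $2$, $3/2$, and $1$. Thus timing cannot replace the third species.

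3. **Growing numbers of intervals and separated transmitters.** For clustered transmitters under free diffusion, six species and $O(\ln\ln K)$ intervals achieve $O(K\ln\ln K)$ at any fixed deadline. For transmitters on distinct lattice sites with on-site reactions, one signed count costs $\Theta(K^{3/2})$.

Section II defines the model. Sections III and IV treat counts and all arrival times, respectively, and Section V gives the remaining tradeoffs.

## II. Particle Releases, Reactions, and Receiver Observations

### A. Release rules and particle budgets

The input bits $W_1,\ldots,W_K$ are independent and equiprobable. Using only its own bit, each transmitter chooses a *release sequence*, a finite list of species and release times in $[0,T]$. These choices may be random and are independent across transmitters. The receiver estimates $U=\sum_iW_i$ with error probability $P_{\rm e}$.

The maximum cost $N_{\rm tot}$ is the sum, over transmitters, of the largest possible sequence length. The expected total number released is $B\le N_{\rm tot}$. The *minimum budget* is the infimum of the cost subject to $P_{\rm e}\le\epsilon$, for fixed $\epsilon\in(0,1)$. We prove lower bounds for $B$ and upper bounds for $N_{\rm tot}$, so every result holds for both costs.

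Constants $c,C>0$ may change between occurrences and never depend on $K$.

### B. Annihilating media and receivers

Each particle has an independent *free history*: the trajectory it would follow without reactions, including absorption or loss. Its law may depend on the transmitter, species, and release time.

Each pair of particles has a *reaction time*, determined by their free histories and an independent random variable attached to the pair. It is either infinite or a time at which both free histories are in the medium. If neither particle has reacted earlier, both are removed at that time. Ties follow a fixed order. We call any such system an *annihilating medium*.

A pair *reacts at rate $\kappa$ on contact* if its reaction time occurs when $\kappa$ times its accumulated contact time reaches an independent unit exponential variable, called its clock.

The receiver registers each absorbed particle independently with a fixed probability $\theta\in(0,1)$. We use three observations.

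- An *$M$-counter receiver* assigns each absorbed particle a sign $\pm1$ and at most one of $M$ counters, by a fixed rule based on species, time, and location. It observes the signed registered totals $Y_1,\ldots,Y_M$.
- An *interval-count receiver* is the special case in which $Y_j$ counts all particles registered in $(t_{j-1},t_j]$, where $0=t_0<\cdots<t_M=T$.
- A *full-record receiver* observes all registered arrival times up to $T$, without species labels.

### C. Two media with a shared reaction zone

In both media, all species have the same transport law. Unlike particles react at a fixed rate $\kappa>0$ on contact, and like particles never react. This is multispecies annihilation [11]. Let $F(t)$ be the probability that a free particle is registered within time $t$ of release.

**Sphere model.** Particles diffuse in three dimensions with coefficient $D$ outside an absorbing sphere of radius $r_{\rm r}$. The transmitters lie at distance $r_0>r_{\rm r}$ from its center, so [12]
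$$F(t)=\theta\,\frac{r_{\rm r}}{r_0}\operatorname{erfc}\Big(\frac{r_0-r_{\rm r}}{\sqrt{4Dt}}\Big).\tag{2}$$
Two particles are in contact when their distance is at most $\rho$ [13]. The transmitters lie in a set of fixed diameter $d<\rho$.

**Chamber model.** All transmitters release into a stirred chamber, which each particle leaves at rate $\gamma>0$. Two particles are in contact while both are inside. The delay from exit to registration has a fixed distribution $F_0$, with $F_0(0)=0$, $F_0(t)>0$ for $t>0$, and total mass at most $\theta$.

For this model, let $\mathsf R_\tau$ be the law of the record produced by a particle leaving at time $\tau$. We assume the comparison condition of [1, Sec. IV-A]: for fixed $\alpha_0,\tau_0>0$ and every $T$,
$$\mathsf R_\sigma\ge\alpha_0\mathsf R_\tau\quad\text{if }0\le\sigma\le\tau\le T,\quad\tau-\sigma\le\tau_0.\tag{3}$$
The diffusion law (2) satisfies this condition.

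With one species, both media are instances of the model in [1]. For the chamber, averaging over the exit delay preserves (3) with constant $\min\{\alpha_0,1-\theta\}$.

## III. Particle-Budget Limits with a Bounded Number of Counts

The exponent (1) has a simple interpretation. Suppose that each transmitter releases $N$ particles. A count that tracks $R$ consecutive sums has size about $NR$, so its noise leaves about $\sqrt{R/N}$ candidates. The initial range is of order $\sqrt K$. Reducing it to one in $M$ such steps requires $N^{2^M-1}$ to be of order $\sqrt K$. We prove that no annihilating medium does better, and then realize these steps chemically.

### A. Lower bound for every annihilating medium

#### 1) A conditional description of the counts

We first record the familiar alternating-path property of greedy matchings (see, e.g., [14]).

**Lemma 1 (Reactions do not amplify differences).** *Fix all reaction times in a finite collection of particles. Apply the reactions in any time interval separately to two subsets. The size of their symmetric difference does not increase.*

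*Proof.* By the triangle inequality, it suffices to consider sets differing in one particle $z$. Process the pairs in reaction-time order. A pair not containing $z$ has the same effect on both sets. A pair $\{z,y\}$ has an effect only if $y$ remains. In that case the pair is removed from the set containing $z$, and the sets then differ only in $y$. ∎

Following [1], sample both release sequences of every transmitter independently of the inputs. Let $n_i$ be their combined length at transmitter $i$, so $\mathbb E\sum_in_i=2B$. Let $\mathcal I$ contain the $k=\lceil K/2\rceil$ transmitters with smallest $n_i$, and put
$$N=1+\max_{i\in\mathcal I}n_i\le1+\frac2K\sum_in_i,\qquad\mathbb EN\le1+\frac{4B}K.\tag{4}$$

Sample the free histories and reaction times of all these particles. Reveal them to the receiver, together with the sequences and the bits outside $\mathcal I$. The remaining input $w$ is uniform on $\{0,1\}^k$.

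Let $a_j(w)$ and $b_j(w)$ count the absorbed particles assigned to counter $j$ with positive and negative signs. By Lemma 1, changing one bit changes the vector of these numbers by at most $N$ in $\ell_1$ norm. Given $w$, the observations are independent, with laws $\mathsf L_{a_j(w),b_j(w)}$. Here $\mathsf L_{a,b}$ is the law of the difference of independent $\operatorname{Bin}(a,\theta)$ and $\operatorname{Bin}(b,\theta)$ variables.

#### 2) Comparing count distributions

Write $s=\sqrt{1+a+b}$. Up to translation, $\mathsf L_{a,b}$ is a sum of independent Bernoulli variables with total variance $\theta(1-\theta)(a+b)$. It is therefore unimodal, with largest mass at most $c_\theta/s$ for some $c_\theta\ge1$.

The total variation distance between a unimodal integer law and its unit shift equals its largest mass. Changing one trial at a time thus gives
$$\operatorname{TV}(\mathsf L_{a,b},\mathsf L_{a',b'})\le\frac{2c_\theta h}s\quad\text{if }h=|a-a'|+|b-b'|\le\frac s2.\tag{5}$$
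Also, $\mathsf L_{a,b}(y)$ vanishes unless $|y|\le a+b$. With $c_1=4c_\theta$, it follows that
$$\sum_y\ \sup_{1+a+b\le\sigma^2}\mathsf L_{a,b}(y)\le\sum_{1+|y|\le\sigma^2}\frac{c_\theta}{\sqrt{1+|y|}}\le c_1\sigma.\tag{6}$$
Large counts cannot detect small changes, by (5). Small counts cannot distinguish many alternatives, by (6).

#### 3) Separating the scales

**Theorem 1 (Converse for all annihilating media).** *For every annihilating medium, deadline, release rule, and decoder based on $M$ counters,*
$$1-P_{\rm e}\le C\Big(\frac{K+B}{K^{g_M}}\Big)^{1/3},\tag{7}$$
*where $C$ depends only on $M$ and $\theta\in(0,1)$. For fixed $M$ and $\theta$, the minimum budget is therefore $\Omega(K^{g_M})$, and $B=o(K^{g_M})$ implies $P_{\rm e}\to1$.*

*Proof.* Work conditionally as above. For $\lambda\ge2$, define
$$R_0=\lambda,\qquad\sigma_m=\lambda NR_{m-1},\qquad R_m=c_1\sigma_mR_{m-1}\quad(1\le m\le M).$$
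Then
$$R_m=\lambda\prod_{l\le m}(c_1\sigma_l)=\lambda(c_1\lambda^2N)^{2^m-1}.\tag{8}$$
Suppose that $R_M\le\sqrt k$.

For each $w$, sort the counters by $s_j(w)=\sqrt{1+a_j(w)+b_j(w)}$. Let $m\in\{0,\ldots,M\}$ be maximal such that the $l$th smallest value is at most $\sigma_l$ for every $l\le m$. Call these $m$ counters small and the others large. Every large counter has $s_j(w)>\lambda NR_m$. Classify inputs by their ordering and value of $m$. There are at most $(M+1)!$ classes.

The cube $\{0,1\}^k$ can be partitioned into $\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt k$ chains, in which each step changes one zero to one [15]. Fix a class, and cut every chain into blocks of $\lceil R_m\rceil$ consecutive inputs, with a shorter last block if needed. There are at most $2^{k+1}/R_m$ blocks. Within a block, the sums are distinct and the Hamming distances are less than $R_m$.

Consider the inputs of this class in one block. Replace their large-counter laws by those at one of these inputs. By (5), each conditional success probability changes by at most
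$$\frac{2c_\theta NR_m}{\lambda NR_m}=\frac{2c_\theta}\lambda.$$
Only the small counters now depend on the input. An observation can be decoded correctly for at most one of the inputs. By (6) and (8), their modified success probabilities sum to at most $R_m/\lambda$.

Summing over blocks and classes and dividing by $2^k$ bounds the conditional success probability by
$$\frac{2c_\theta+2(M+1)!}\lambda.$$

Choose $\lambda$ to solve $R_M=\sqrt k$. With $x=c_1N/k^{g_M-1}$, equation (8) gives
$$\lambda^{-1}=x^\nu,\qquad\nu=\frac{2^M-1}{2^{M+1}-1}\ge\frac13.$$
If $\lambda\ge2$, success is at most $Cx^{1/3}$. Otherwise $x>1/8$, and the same bound is trivial. Jensen's inequality and (4) give (7). ∎

### B. Folding the sum with three species

Let $R_*$ be the smallest power of two that is at least $4\sqrt{K/\epsilon}$. Take $K$ large enough that $R_*\le K/4$, and put
$$u_0=\lfloor(K-R_*)/2\rfloor+\tfrac12,\qquad V=U-u_0.$$
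Then $V$ is a half-integer. By Chebyshev's inequality, $0<V<R_*$ except with probability at most $4K/R_*^2\le\epsilon/4$.

For every power of two $r\le R_*$ and every $\eta>0$,
$$\Pr\{\operatorname{dist}(V,r\mathbb Z)<\eta r\}\le C\eta.\tag{9}$$
Indeed, the event involves at most $4\eta r$ half-integer residues modulo $r$. By unimodality, each has probability at most $1/r+2/\sqrt K\le C/r$.

Call $V$ *$N$-regular* if $0<V<R_*$ and
$$\operatorname{dist}(V,r\mathbb Z)\ge\frac r{\ln^2(Nr)},\qquad r=1,2,4,\ldots,R_*.$$
Regularity is preserved when $N\ge2$ increases. Summing (9) gives
$$\Pr\{V\text{ is not }N\text{-regular}\}\le\frac\epsilon4+\frac C{\ln N}.\tag{10}$$

The triangle wave $\Lambda_r(v)=\operatorname{dist}(v,2r\mathbb Z)$ satisfies
$$\Lambda_r(v)=r-|\Lambda_{2r}(v)-r|.\tag{11}$$
Put $\delta(s)=(\ln s)^4/s$. For even $N$ and a power of two $R\le R_*$, an *$(N,R)$-round* proceeds as follows. Transmitter 1 makes all the input-independent releases.

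1. **Loading.** Each transmitter releases $NW_i$ particles of the first species. At the same time, $Nu_0$ particles of the second species are released. Wait for time $\delta(NR_*)$. The first species is now called current.
2. **Folding.** For $r=R_*/2,R_*/4,\ldots,R$, release $Nr$ particles of a species other than the current one, and wait for time $\delta(Nr)$. Then release $Nr$ particles of the remaining species, which becomes current, and wait for the same time.

There is no folding when $R=R_*$. The schedule does not depend on the inputs. A round costs at most $N(K+u_0+2R_*)\le2NK$ and, for large $N$, lasts at most $C\delta(NR)$.

Suppose that $0<V<R_*$, all reactions finish, and no particle escapes. Loading leaves $NV=N\Lambda_{R_*}(V)$ particles. A fold turns $y=N\Lambda_{2r}(V)$ particles into $|y-Nr|$ particles of one of two species. The third species reacts with either of them, leaving $Nr-|y-Nr|=N\Lambda_r(V)$ particles.

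The next lemma accounts for unfinished reactions and escapes.

**Lemma 2 (One round).** *Run one $(N,R)$-round alone in the sphere or chamber model, with $N$ above a constant depending only on the medium. Fix inputs for which $V$ is $N$-regular. There is a set $\mathcal Z$ of $N\Lambda_R(V)$ particles, released at one known time and selected independently of the free histories and registrations, with the following property. At all times after the round, the set of unreacted particles differs from $\mathcal Z$ in at most $E$ particles, where*

- *in the sphere model, $E=0$ except with probability $C/(NR)$;*
- *in the chamber model, $E\le\ln^6(NK)$ except with probability $C/(NR)+C/\ln K$.*

*Proof.* Define an ideal process using the same pair clocks, but with all released particles always in contact. Assign scale $r=R_*$ to loading.

Suppose that the earlier waits each ended with one species. A wait at scale $r$ then involves two species. Write $s=Nr$. The minority has at most $s^2$ particles. The excess $e$ of the majority is $NV$, $N|\Lambda_{2r}(V)-r|$, or $N\Lambda_r(V)$. In every case,
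$$s/\ln^2s\le N\operatorname{dist}(V,r\mathbb Z)\le e\le s.$$
Each minority particle reacts at rate at least $\kappa e$. Some minority particle therefore outlasts the wait with probability at most $s^2\exp(-\kappa\ln^2s)\le1/s$.

Summing over scales, the ideal round fails with probability at most $C/(NR)$. On success, let $\mathcal Z$ be its final content. On failure, take a fixed subset of the required size from the last batch of the current species. This choice depends only on the clocks.

*Sphere model.* Put $r_1=\min\{(\rho-d)/2,\ r_0-r_{\rm r}\}$. Particles that have stayed closer than $r_1$ to their sources are unabsorbed and mutually in contact. A particle moves this far within time $t$ with probability at most $6\exp[-r_1^2/(12Dt)]$.

At most $2s^2$ particles are released at scale $r$. In a successful ideal round, each reacts by the end of the next fold or reaches the end of the round. Either takes at most $5\delta(s)$. A union bound shows that, except with probability $C/(NR)$, none moves distance $r_1$ in that time. The actual and ideal processes then agree throughout the round. Only one species remains, so there are no later reactions.

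*Chamber model.* During an ideal wait, a minority of size $m$ corresponds to population $e+2m$. This state lasts for mean time at most $1/(\kappa m^2)$. The expected time integral of the population is therefore at most
$$s\delta(s)+\frac2\kappa\sum_{m\le s^2}\frac1m\le C\ln^4s.$$

Let $\zeta$ be the end of the round or of the first failed ideal wait, whichever comes first. Let $X(t)$ count actual exits. By Lemma 1, applied between exits, the actual and ideal chamber contents differ in at most $X(t)$ particles. Since each particle leaves at rate $\gamma$,
$$\mathbb EX(\zeta)\le C\ln^5(NK)+C\gamma\,\delta(NR)\,\mathbb EX(\zeta).$$
For large $N$, this gives $\mathbb EX(\zeta)\le C\ln^5(NK)$.

On ideal success, the unreacted particles at time $\zeta$, including those outside the chamber, differ from $\mathcal Z$ in at most $2X(\zeta)$ particles. No pair in $\mathcal Z$ reacts, so Lemma 1 preserves this bound afterwards. Markov's inequality completes the proof. ∎

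### C. Particle-budget scaling

We use one round per counting interval. The ranges satisfy $1=R_0\le R_1\le\cdots\le R_M=R_*$, so the smallest signal is sent first.

Suppose that $0<V<R_*$ and that the receiver has estimates satisfying
$$|\widehat\Lambda_j-\Lambda_{R_j}(V)|<\operatorname{dist}(V,R_{j-1}\mathbb Z),\qquad1\le j\le M.\tag{12}$$
It sets $\widehat V_M=\widehat\Lambda_M$. For $j=M-1,\ldots,1$, it computes $l=\lfloor\widehat V_{j+1}/R_j\rfloor$ and
$$\widehat V_j=\begin{cases}lR_j+\widehat\Lambda_j,&l\text{ even},\\(l+1)R_j-\widehat\Lambda_j,&l\text{ odd}.\end{cases}$$
By backward induction, $l=\lfloor V/R_j\rfloor$ and $|\widehat V_j-V|=|\widehat\Lambda_j-\Lambda_{R_j}(V)|$. The final error is less than $1/2$. Thus (12) ensures exact recovery of $U$.

**Theorem 2 (Optimal budget with $M$ counting intervals).** *Fix $\epsilon$, $T>0$, and $M$ counting intervals of positive length. In the sphere or chamber model with three species, the minimum budget for interval-count reception is $\Theta(K^{g_M})$. For $M=1$, two species suffice.*

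*Proof.* Theorem 1 gives the lower bound. For the upper bound, let $n$ be the smallest power of two with $n^{2^M-1}\ge R_*$, so $n=\Theta(K^{g_M-1})$. For a large fixed integer $q$, put
$$N_j=q^jn,\qquad R_j=\min\{R_*,n^{2^j-1}\}.$$
Then $R_j\le nR_{j-1}^2$. Start an $(N_j,R_j)$-round at $t_{j-1}$. The total cost is at most $2Mq^MnK=O(K^{g_M})$. For $M=1$, there is no folding and only two species are used.

Fix inputs for which $V$ is $n$-regular. Let $\mathcal Z_j$ and $E_j$ come from Lemma 2, applied to round $j$ alone. With probability $1-o(1)$, all $E_j\le n$.

For large $K$, every round ends in the first half of its interval. The number of particles of $\mathcal Z_j$ that would be registered in interval $j$ under their free histories is therefore
$$Z_j\sim\operatorname{Bin}\big(N_j\Lambda_{R_j}(V),p_j\big),$$
where $p_j$ is known and $p_j\ge p:=\min_lF((t_l-t_{l-1})/2)>0$.

Let $\ell_j$ count the particles of the first $j$ rounds that have not reacted by $t_j$, with $\ell_0=0$. Apply Lemma 1 in interval $j$, with and without the earlier unreacted particles. This gives
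$$|Y_j-Z_j|\le\ell_{j-1}+E_j,\qquad\ell_j\le\ell_{j-1}+N_jR_j+E_j.\tag{13}$$
Hence $|Y_j-Z_j|\le2MN_jR_{j-1}/q$. This bound includes both delayed arrivals and reactions between rounds.

By Chebyshev's inequality, except with probability $Mq^{-1/2}$, every $j$ satisfies
$$|Z_j-\mathbb EZ_j|\le q^{1/4}\sqrt{N_jR_j}\le q^{-1/4}N_jR_{j-1}.$$
The estimate $\widehat\Lambda_j=Y_j/(N_jp_j)$ then has error less than $\eta R_{j-1}$, where $\eta=(2M+2)q^{-1/4}/p$. By (9), (10), and (12),
$$P_{\rm e}\le\epsilon/4+Mq^{-1/2}+CM\eta+o(1).$$
Choosing $q$ and then $K$ sufficiently large gives $P_{\rm e}\le\epsilon$. ∎

## IV. Limits with All Arrival Times

Additional counting intervals reduce the exponent when three species are available. We now ask whether two species, $\mathsf A$ and $\mathsf B$, can obtain such a gain from any release schedule. Throughout this section, we use the chamber model with fixed $T$.

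Fix both release sequences of every transmitter and the bits outside $\mathcal I$, with $k$ and $N$ as in (4). The free histories are not revealed. The number of $\mathsf A$ particles minus the number of $\mathsf B$ particles released by time $t$ is
$$Q(t)=Q_0(t)+\sum_{i\in\mathcal I}W_id_i(t),\qquad|d_i(t)|\le N,$$
with deterministic $Q_0$ and $d_i$. Define
$$\sigma(t)^2=\sum_{i\in\mathcal I}d_i(t)^2,\qquad S(t)=\int_0^t\sigma(u)\,du,\qquad x=\frac N{\sqrt k}.$$
In particular, $S(T)\le Txk$.

### A. Comparing the exit processes

**Lemma 3 (Unavoidable exits).** *Let $X(t)$ count exits by time $t$. If $S(t)>0$, then for every $y\ge0$,*
$$\Pr\{X(t)\le y\}\le C\sqrt{(y+N)/S(t)}.$$

*Proof.* Write $S=S(t)$ and $J=\int_0^t|Q(u)|\,du$. We may assume $y+N\le S$. When $\sigma(u)>0$, the Berry–Esseen theorem gives
$$\Pr\{|Q(u)|\le v\}\le C(v+N)/\sigma(u).$$
If $J\le z$, the times with $|Q(u)|\le2z\sigma(u)/S$ have measure at least $S/2$ under $\sigma(u)\,du$. The expected measure of these times is at most $C(2z+NT)$. Hence $\Pr\{J\le z\}\le C(z+N)/S$.

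Reactions preserve the difference of the two species counts, so the population at time $u$ is at least $|Q(u)|-X(u)$. Its integral up to exit number $\lfloor y\rfloor+1$, or time $t$ if earlier, has mean at most $(y+1)/\gamma$. Therefore
$$\mathbb E\big[J\,\mathbf 1\{X(t)\le y\}\big]\le Ty+(y+1)/\gamma.$$
It follows that $\Pr\{X(t)\le y\}\le C(z+N)/S+C(y+1)/z$. Take $z=\sqrt{(y+N)S}$. ∎

Let $W^i$ denote the input with bit $i$ changed.

**Lemma 4 (Exits affected by one bit).** *Choose $i$ uniformly from $\mathcal I$. The chambers with inputs $W$ and $W^i$ can be coupled so that the number $H(t)$ of exits by time $t$ occurring in only one chamber satisfies*
$$\mathbb EH(t)\le C\big(S(t)/\sqrt k+\sqrt x\big).$$

*Proof.* Match corresponding particles released by transmitters other than $i$. Matched particles exit together, and a reaction between two matched particles occurs in both chambers. All other events occur independently at their proper rates. Whenever opposite chambers contain unmatched particles of the same species, match them immediately. Each chamber has its correct law, including transmitter labels.

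Give an unmatched particle sign $+$ if it is an $\mathsf A$ in the first chamber or a $\mathsf B$ in the second. Give it sign $-$ otherwise. Let $u_\pm$ be the two numbers, and put $m=\min\{u_+,u_-\}$. Since reactions preserve species differences, $|u_+-u_-|\le|d_i|+H$. Thus
$$u_++u_-\le|d_i|+H+2m.\tag{14}$$
We bound $m$ in two ways.

First, only releases by transmitter $i$ can increase $u_++u_-$, by at most $N$ in total. If $m>0$, all unmatched particles lie in the more populous chamber, with at least $m$ of each species. Let $P$ be the larger population. Reactions involving unmatched particles then occur at rate at least $\kappa mP/2$. After rematching, each reduces $u_++u_-$ by two. Consequently,
$$\kappa\,\mathbb E\int_0^TmP\,dt\le N.\tag{15}$$

Second, call an unmatched particle *original* if it has never been matched. Every original particle belongs to transmitter $i$. We claim that all other unmatched particles have one common sign.

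Such a particle appears only when its partner reacts with an unmatched particle and it cannot be rematched. By symmetry, suppose that an unmatched $\mathsf A$ in the first chamber reacts with a matched $\mathsf B$. There was no unmatched $\mathsf A$ in the second chamber. Failure to rematch means that there is no unmatched $\mathsf B$ in the first. All unmatched particles now have sign $+$, which proves the claim by induction.

One sign class thus consists entirely of original particles. Hence $m$ is at most the number of particles from transmitter $i$ present in the two chambers. On the event that a chamber has population at most $P_0$, these numbers sum over $i$ to at most $P_0$. Both $W$ and $W^i$ are uniform and independent of $i$, so at every time
$$\mathbb E\big[m\,\mathbf 1\{P\le P_0\}\big]\le2P_0/k.$$
Combining this with (15) at $P_0=\sqrt{Nk}$ gives
$$\mathbb E\int_0^Tm\,dt\le C\sqrt{N/k}\le C\sqrt x.$$

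Finally, $H$ increases at rate $\gamma(u_++u_-)$, and the average of $|d_i|$ is at most $\sigma/\sqrt k$. Equation (14) and Gronwall's inequality prove the lemma. ∎

### B. Budget exponents for one, two, and three species

**Theorem 3 (Full-record limits).** *Fix $T>0$ and $\epsilon\in(0,1)$. In the chamber model satisfying (3), with all arrival times observed without species labels, the minimum budget is*

1. *$\Theta(K^2)$ with one species;*
2. *$\Theta(K^{3/2})$ with two species;*
3. *$K^{1+o(1)}$ with three or more species.*

*With two species, $B=o(K^{3/2})$ implies $P_{\rm e}\to1$.*

*Proof.* Part 1 is [1, Cor. 1].

For part 3, Theorem 2 gives $O(K^{g_M})$ for every $M$. Conversely, except with probability $4B/K$, at least half the transmitters have two empty sequences. The sum of $\ell$ fair bits has largest mass at most $\ell^{-1/2}$, so
$$1-P_{\rm e}\le4B/K+\sqrt{2/K}.$$
Thus $B=\Omega(K)$.

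Theorem 2 with $M=1$ gives the upper bound in part 2. For the converse, let $\mathsf P_w$ be the record law at input $w$, under the conditioning of this section. We show that
$$\mathbb E\operatorname{TV}(\mathsf P_W,\mathsf P_{W^i})\le Cx^{1/4}.\tag{16}$$
We may assume $x\le1$.

We use the insertion lemma [1, Lemma 1] in the following form. If $n$ independent particles leave no later than $t$, adding one particle at $t$ changes the record law by at most $C/\sqrt{n+1}$ in Hellinger distance, and hence in total variation. Any common independent arrivals may also be present. The lemma applies on all of $[0,T]$ because iterating (3) gives the same condition with window $T$ and constant $\alpha_0^{\lceil T/\tau_0\rceil}$.

Condition on the two exit processes $X,X'$ in Lemma 4, and compare each exit set with their union. An exit at time $t$ occurring in only one chamber contributes at most
$$C\big(1+\min\{X(t),X'(t)\}\big)^{-1/2}\tag{17}$$
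to the distance between the conditional record laws.

For $j\ge0$, put
$$S_j=2^j\sqrt{xk},\qquad y_j=S_j^{3/2}/\sqrt k.$$
Let $v_j$ be the first time at which $S$ reaches $S_j$, or $T$ if there is none. In the sums below, $j$ ranges over indices with $S_j\le S(T)$.

By Lemma 3, both $X(v_j)$ and $X'(v_j)$ exceed $y_j$ for all these indices, except with probability
$$C\sum_j\Big[(S_j/k)^{1/4}+\sqrt{N/S_j}\Big]\le Cx^{1/4}.$$
Outside this event, (17) and Lemma 4 bound the expected distance by
$$C\,\mathbb EH(v_0)+C\sum_j\frac{\mathbb EH(v_{j+1})}{\sqrt{y_j}}\le C\sqrt x+C\sum_j(S_j/k)^{1/4}\le Cx^{1/4}.$$
Convexity of total variation proves (16).

We finish with a hidden-subset argument, as in [1]. Choose $\ell\le k$ indices of $\mathcal I$ uniformly at random, and resample their bits before generating the record. By (16) and the triangle inequality, the probability of outputting the original sum changes by at most $C\ell x^{1/4}$. The new record is independent of the original $\ell$ bits given the other bits and the indices, so this probability is now at most $\ell^{-1/2}$. Averaging with (4),
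$$1-P_{\rm e}\le\ell^{-1/2}+C\ell\Big(\frac{K+B}{K^{3/2}}\Big)^{1/4}.$$
A sufficiently large fixed $\ell$ gives the lower bound. Letting $K$ and then $\ell$ tend to infinity gives the strong converse. ∎

## V. Tradeoffs with Counting Intervals and Transmitter Separation

### A. Going below the nonarrival floor

Noninteracting particles require $\Omega(K\ln K)$ releases at every deadline [1, Lemma 2]. To go below this floor, we alternate between two reaction systems, so that consecutive rounds do not react with each other.

**Theorem 4 (Nearly linear budget at a fixed deadline).** *Consider the sphere model with two triples of species, in which only unlike species of the same triple react. For fixed $T>0$ and $\epsilon\in(0,1)$, a budget of $O(K\ln\ln K)$ suffices with $O(\ln\ln K)$ suitably chosen counting intervals and no species labels.*

*Proof.* Let $N$ be a sufficiently large constant power of two, and set $s_0=N$. Let $s_j$ be the largest power of two not exceeding $\min\{s_{j-1}^{4/3},NR_*\}$. Stop when $s_M=NR_*$, and put $R_j=s_j/N$.

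For $j<M$, we have $s_j\ge s_{j-1}^{4/3}/2\ge s_{j-1}^{5/4}$. Therefore
$$M=O(\ln\ln K),\qquad s_{j-1}\ge N^{(5/4)^{j-1}}\quad(1\le j\le M).\tag{18}$$
Take $t_j=Tj/(j+1)$, leaving the final interval $(t_M,T]$ unused. Start an $(N,R_j)$-round at $t_{j-1}$, alternating the two triples. The cost is at most $2NKM$.

By (18), a large $N$ makes every round finish in the first half of its interval. By (2), it also ensures
$$p_j\ge e^{-Cj^2}\ge10s_{j-1}^{-1/20}.$$
Fix inputs for which $V$ is $N$-regular. Except with probability $C/N$, Lemma 2 gives $E_j=0$ in every round.

Define $Z_j$ as before. Let $Z'_{j-1}$ count the particles of $\mathcal Z_{j-1}$ that would be registered in interval $j$. It is binomial with a known success probability $p'_{j-1}$. Apply Lemma 1 separately to each triple, from the start of its latest round. As in (13),
$$|Y_j-Z_j-Z'_{j-1}|\le\sum_{l=1}^{j-2}s_l\le2s_{j-2}.$$
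For $j=1$, all terms referring to earlier rounds are omitted.

As in the sequential decoder of [1], subtract the estimated delayed arrivals:
$$\widehat\Lambda_j=\big(Y_j/N-p'_{j-1}\widehat\Lambda_{j-1}\big)/p_j.$$
Both binomial variables have variance at most $s_{j-1}^{4/3}$. They lie within $s_{j-1}^{3/4}$ of their means for all $j$, except with probability $2\sum_js_{j-1}^{-1/6}\le CN^{-1/6}$.

Put $e_j=N|\widehat\Lambda_j-\Lambda_{R_j}(V)|$. We claim that $e_j\le s_{j-1}^{4/5}$. Since $s_{j-2}\le2s_{j-1}^{3/4}$, induction gives
$$p_je_j\le2s_{j-1}^{3/4}+2s_{j-2}+e_{j-1}\le8s_{j-1}^{3/4},$$
which proves the claim. For large $N$, regularity now yields
$$e_j<s_{j-1}/\ln^2s_{j-1}\le N\operatorname{dist}(V,R_{j-1}\mathbb Z).$$
Thus (12) holds. By (10), $P_{\rm e}\le\epsilon/4+C/\ln N\le\epsilon$ for a sufficiently large constant $N$. ∎

### B. Separated transmitters with local reactions

The preceding schemes use a shared reaction zone. The first polynomial saving survives without one.

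Consider the lattice $\{1,\ldots,2L\}\times\{1,\ldots,L\}^2$, and call the first coordinate the layer $z$. Place one transmitter at each of the $K=L^3$ sites with $z>L$. Each particle jumps to each neighboring site at rate one. From layer $1$, it also jumps at rate one into the receiver, regarded as layer $0$.

An $\mathsf A$ and a $\mathsf B$ react at rate $\kappa$ while on the same site. The deadline is $T=T_0L^2$, a fixed multiple of the diffusion time. The receiver observes one signed count $Y$: the number of registered $\mathsf A$ particles minus the number of registered $\mathsf B$ particles.

If $\kappa=0$, revealing the free histories and both species counts gives the binomial model [1, Eq. (6)], with $\theta$ in place of $F(T)$. The argument there then gives $\Omega(K^2)$. For $\kappa>0$, we use an elementary upper bound motivated by the $t^{-3/4}$ decay of two-species annihilation in three dimensions [16].

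**Theorem 5 (Local annihilation).** *For fixed $\kappa,T_0>0$ and $\epsilon\in(0,1)$, the minimum budget in this lattice model with one signed count is $\Theta(K^{3/2})$.*

*Proof.* Theorem 1 with $M=1$ gives the lower bound.

Let $h_t(z)$ be the probability that a free particle starting in layer $z$ is registered within time $t$. For large $L$,
$$h_T(z)\ge c,\qquad|h_t(z+1)-h_t(z)|\le C/L\quad(t\ge T/2,\ 1\le z<2L).\tag{19}$$
The first bound follows by comparison with an unreflected walk and the central limit theorem. The second follows term by term from the eigenfunction expansion
$$1-\frac{h_t(z)}\theta=\sum_{j=1}^{2L}c_je^{-(2-2\cos\omega_j)t}\sin(\omega_jz),\qquad\omega_j=\frac{(2j-1)\pi}{4L+1},\quad|c_j|\le2.$$

Put $N=\lambda\sqrt K$ for a large constant $\lambda$, and take $L$ large enough that $N\le L^2$. The constants below do not depend on $\lambda$. Transmitter $i$, in layer $z_i$, releases $N_i$ particles at time zero, where $N_i\le CN$ is the nearest integer to $N/h_T(z_i)$. It uses $\mathsf A$ if $W_i=1$ and $\mathsf B$ otherwise.

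Let $n_t$ be the number of particles present, and put $\bar n=T^{-1}\int_0^T\mathbb En_t\,dt$.

*Counting noise.* Let $Z_t$ be the signed registered count so far, plus the signed sum of $h_{T-t}$ over present particles. An on-site reaction leaves $Z_t$ unchanged, so $Z_t$ is a martingale with $Z_T=Y$. Independence of the input signs gives
$$\mathbb E\big(Z_0-N(2U-K)\big)^2\le K/4.$$
We bound its expected quadratic variation in three parts.

- After $T/2$, each present particle contributes at most the variance of its free registration outcome. Since $n_t$ is nonincreasing, the total is at most $\mathbb En_{T/2}/4\le\bar n/2$.
- Before $T/2$, jumps between sites contribute at most $CT\bar n/L^2$, by (19).
- Each absorption before $T/2$ contributes at most one. The function $\phi(z)=((L-z)_+/L)^2$ vanishes at the transmitters, equals one at the receiver, and has second differences at most $2/L^2$. Summing it over present and absorbed particles bounds the expected number absorbed by $2T\bar n/L^2$.

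Consequently,
$$\mathbb E\big(Y-N(2U-K)\big)^2\le C(K+\bar n).\tag{20}$$

*Surviving population.* Let $a_t,b_t$ be the vectors of site occupations, and put $\eta_t=a_t-b_t$. Then
$$n_t=\|\eta_t\|_1+2\sum_y\min\{a_t(y),b_t(y)\}.$$
There are at most $CNK$ reactions, so
$$\kappa\,\mathbb E\int_0^T\sum_ya_t(y)b_t(y)\,dt\le CNK.$$
There are $2K$ sites. By Cauchy–Schwarz, the minimum terms contribute at most $CK\sqrt{N/T}\le CK$ to $\bar n$.

Let $\mathcal L$ be the symmetric generator of the absorbed walk, and put $P_t=e^{t\mathcal L}$. Reactions do not change $\eta_t$, so $d\eta_t-\mathcal L\eta_t\,dt$ is a martingale increment. Write $\mathbf e_y$ for the unit vector at site $y$, taking it to be zero at the receiver. If $y_i$ is the site of transmitter $i$, variation of constants gives
$$\mathbb E\|\eta_t\|_2^2=\sum_iN_i^2\|P_t\mathbf e_{y_i}\|_2^2+\int_0^t\sum_y\mathbb E[a_s(y)+b_s(y)]\sum_{y'\sim y}\|P_{t-s}(\mathbf e_{y'}-\mathbf e_y)\|_2^2\,ds.$$

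The transverse eigenvalues of $-\mathcal L$ are $2-2\cos(\pi j/L)$, $0\le j<L$. Hence, for $0<t\le T$, the first term is at most
$$CN^2\operatorname{tr}P_{2t}\le CN^2(1+L/\sqrt t)^3\le CN^2Kt^{-3/2}.$$

For an edge vector $v=\mathbf e_{y'}-\mathbf e_y$,
$$\int_0^\infty\|P_uv\|_2^2\,du=\frac12\sup_{f\ne0}\frac{\langle v,f\rangle^2}{\langle f,-\mathcal Lf\rangle}\le\frac12,$$
because the denominator is the sum of squared differences over all edges. Each site has at most six edges, so the time average of the second term is at most $3\bar n$.

Using $\|\eta_t\|_1\le\sqrt{2K}\|\eta_t\|_2$ and Jensen's inequality,
$$\bar n\le CNKT^{-3/4}+\sqrt{6K\bar n}+CK.$$
Since $T^{3/4}$ is a constant multiple of $\sqrt K$, this implies $\bar n\le C(N\sqrt K+K)=C(\lambda+1)K$.

The receiver rounds $(Y/N+K)/2$ to the nearest integer. By (20) and Chebyshev's inequality, $P_{\rm e}\le C(\lambda+1)/\lambda^2$. A large constant $\lambda$ meets the target at cost $O(K^{3/2})$. ∎

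**Table I.** Budget bounds for both cost definitions, with fixed $\epsilon$ and $\theta$. The sphere and chamber deadlines are fixed.

| Medium | Observation | Species | Minimum budget |
|---|---|---|---|
| Any annihilating medium | $M$ counters, $M$ fixed | Any | $\Omega(K^{g_M})$ |
| Sphere or chamber | $M$ fixed intervals | 3 | $\Theta(K^{g_M})$ |
| Chamber | All arrival times | 1 | $\Theta(K^2)$ [1] |
| Chamber | All arrival times | 2 | $\Theta(K^{3/2})$ |
| Chamber | All arrival times | 3 | $K^{1+o(1)}$ |
| Sphere | $O(\ln\ln K)$ intervals | 6 | $O(K\ln\ln K)$ |
| Lattice, $T=T_0L^2$ | One signed count | 2 | $\Theta(K^{3/2})$ |

## VI. Conclusion

Pairwise annihilation changes the polynomial cost of exact counting. With imperfect registration and $M$ counts, the best exponent over all annihilating media is $1+1/(2^{M+1}-2)$. Three species attain it when the transmitters share a reaction zone. In the chamber model, two species cannot improve on $3/2$ even when all unlabelled arrival times are observed.

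The results are asymptotic. The folding scheme assumes exact release numbers and increasingly precise release times, with reaction parameters fixed as the network grows. Theorem 1 requires $\theta<1$ and does not cover catalytic reactions. It remains open whether the factor $\ln\ln K$ in Theorem 4 is necessary, and whether separated transmitters with only local reactions can attain the exponents for $M\ge2$.
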